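\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Distributed Small-Signal Stability Conditions with an Optimal Frequency-Droop Constant for Unbalanced Microgrids at a Flat Operating Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form limits on droop gains allow a microgrid to be certified without a system-wide eigenvalue study. The limits available for unbalanced microgrids rest on a truncation of the line dynamics and, as shown here, cannot be met when a load draws real power. In this work, closed-form distributed conditions are proved for the untruncated dynamic phasor model, with an ideal droop-controlled inverter at every bus, linearized at the flat voltage profile. The resistive-inductive lines and loads may be arbitrarily unbalanced, and the $R/X$ ratios, gains, and filters may vary across the network. Each line contributes two scalar inequalities: its reactance limits the frequency droop, and its resistance limits the voltage droop. Loads are admitted subject to an explicit size bound and a connectivity condition. The constant in the frequency-droop limit is shown to be optimal by an unloaded two-bus example. For unloaded networks with a common filter and sufficient line resistance, stability is also shown to follow from a test on two-bus systems. This proves, with the value $0.825$, a universal threshold for which the value $0.826$ had been proposed on numerical evidence and a local argument.
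\end{abstract}

\section*{Nomenclature}
\begin{tabular}{cl}
$\phi,\rho$ & Deviations of the inverter angles and voltage amplitudes (vectors)\\
$m_i,n_i$ & Per-unit \textit{P-f} and \textit{Q-V} droop coefficients\\
$\Lambda_p,\Lambda_q$ & $\diag(1/m_i)$ and $\diag(1/n_i)$\\
$T_i$ & Filter time constant multiplied by the rated angular frequency\\
$b_{ik},g_{ik},\beta_{ik}$ & Effective inverse reactance, inverse resistance, and susceptance of a line\\
$L_b,L_g,L_\beta$ & Graph Laplacians with these weights\\
$\ell_i$ & Effective inverse resistance of the load at bus $i$\\
$s=\sigma+j\omega$ & Laplace variable, in units of the rated angular frequency
\end{tabular}

\section{Introduction}
An islanded microgrid depends on its grid-forming inverters to hold frequency and voltage. When the inverters are joined by short, lossy lines, excessive droop gains produce growing oscillations, and the point at which this happens depends on the dynamics of the line currents \cite{vorobev2018}. A designer therefore needs gain limits that account for these dynamics, use local data, and are no smaller than necessary. Limits of this kind are the subject of this work.

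\subsection{Review of Relevant Works}
In \cite{vorobev2017}, the authors obtained pairwise Lyapunov conditions for a model in which the line admittances are expanded to first order in the Laplace variable. Nandanoori, Kundu, Du, Tuffner, and Schneider \cite[Theorem~1]{nandanoori} extended this approach to unbalanced networks with shunt loads, using six matrix inequalities per line. Their theorem is the starting point here. It has two limitations, both demonstrated in Section~\ref{sec:results}. Its inequalities are infeasible if any load draws real power, and they can hold when the untruncated model is unstable.

Line dynamics are retained in \cite{baros}, through a separation of time scales, and in the parametric certificates of \cite{haberle}, for a fixed $R/X$ ratio. The conditions in \cite{saba} include line dynamics but omit the voltage amplitudes. General operating points are treated in \cite{niehues} for a uniform $R/X$ ratio, and in \cite{bacic} for static lossless lines.

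Gorbunov, Peng, Bialek, and Vorobev \cite{gorbunov} decomposed balanced, unloaded networks with uniform $R/X$ and droop ratios into two-bus systems. They proposed that the worst two-bus threshold, computed as $0.826$, also applies to nonuniform networks. This was supported by random sampling and by a local stationarity result \cite[Theorem~III.3]{gorbunov}.

The technique used below, with different multipliers in different frequency ranges and ordinary passivity at high frequencies, comes from \cite{vorobev2019}. It has recently been developed into numerical multiplier searches \cite{multipliers,blackbox,sdp}. These accommodate nonuniform $R/X$ ratios and much more detailed inverter models than the one considered here, but their output is a computed certificate for given devices rather than a formula for the gains.

\subsection{Summary of Contributions}
All results concern the untruncated model of \cite{nandanoori}, with an inverter at every bus, at the flat operating point. The contributions are:
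1) closed-form distributed conditions for unbalanced networks with nonuniform parameters, which admit loads under a size bound and a connectivity condition (Theorem~\ref{thm:main});
2) a proof that, in the unloaded case, the frequency-droop constant is optimal and the voltage-droop constant is asymptotically optimal for slow filters (Theorem~\ref{thm:sharp}); and
3) for unloaded networks with a common filter and sufficient resistance, a reduction to two-bus systems and a proof of the threshold proposed in \cite{gorbunov}, with $0.825$ in place of $0.826$ (Theorem~\ref{thm:twobus}).
The main tool is an explicit family of multipliers for which the line resistances cancel.

Section~\ref{sec:model} gives the model, Section~\ref{sec:main} proves the stability conditions, Section~\ref{sec:results} compares them with \cite{nandanoori}, and Section~\ref{sec:conclusion} concludes.

\section{Description of Microgrid Model}\label{sec:model}
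This section states the electromagnetic model and then rewrites its linearization, without approximation, in terms of scalar branches.

\subsection{Full-Scale Electromagnetic Model}
Consider a connected network of $N\ge2$ buses, each with a grid-forming inverter. Time is measured in units of $1/\omega_o$, where $\omega_o$ is the rated angular frequency. In the notation of \cite{nandanoori}, $T_i=\omega_o\tau_i$, $m_i=m_{p,i}/\omega_o$, and $n_i=m_{q,i}$, all positive. The terminal voltage is $V_i=v_ie^{j\delta_i}\Theta$, where $\Theta=[1,e^{-j2\pi/3},e^{j2\pi/3}]^\top$, and
\begin{equation}\label{eq:model}
\begin{aligned}
T_i\ddot\delta_i+\dot\delta_i&=m_i(P_{set,i}-P_i), &
T_i\dot v_i&=1-v_i+n_i(Q_{set,i}-Q_i),\\
X_{ik}\dot I_{ik}&=V_i-V_k-(R_{ik}+jX_{ik})I_{ik}, &
X_{l,i}\dot I_{l,i}&=V_i-(R_{l,i}+jX_{l,i})I_{l,i},\\
P_i-jQ_i&=V_i^H\big(I_{l,i}+\textstyle\sum_kI_{ik}\big).
\end{aligned}
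\end{equation}
The $3\times3$ matrices are real and symmetric, with $R_{ik},X_{ik},R_{l,i}\succ0$ and $X_{l,i}\succeq0$. For an element present on only some phases, its matrices and $\Theta$ are restricted to those phases. As in \cite{nandanoori}, inner control loops and the double-frequency power ripple are not modeled.

The model is linearized at the \emph{flat operating point} $v_i=1$, $\delta_i=0$, which is an equilibrium when the set points equal the local loads. A common shift of the angles always gives a zero eigenvalue. The microgrid is called \emph{small-signal stable} if this eigenvalue is algebraically simple and all others have negative real parts.

The conditions will involve the scalars
\[
b_{ik}=\Theta^HX_{ik}^{-1}\Theta,\quad g_{ik}=\Theta^HR_{ik}^{-1}\Theta,\quad
\beta_{ik}=-\Im\big[\Theta^H(R_{ik}+jX_{ik})^{-1}\Theta\big],\quad \ell_i=\Theta^HR_{l,i}^{-1}\Theta,
\]
with $\ell_i=0$ at a bus without load.

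\subsection{Exact Branch Model}
For a line or load with matrices $R,X$, write $R^{-1/2}XR^{-1/2}=\sum_e\xi_eu_eu_e^\top$ with real orthonormal vectors $u_e$. Put $1/R_e=|u_e^\top R^{-1/2}\Theta|^2$ and $X_e=\xi_eR_e$, omitting the terms with $u_e^\top R^{-1/2}\Theta=0$. This gives the Foster-type expansion
\[
\Theta^H\big(R+(s+j)X\big)^{-1}\Theta=\sum_e\frac1{h_e+jX_e},\qquad h_e:=R_e+sX_e .
\]
The inverters sense a current $I$ only through $\Theta^HI$. Hence an unbalanced element acts exactly as at most three parallel scalar \emph{branches}, generally with different $R/X$ ratios. The sums of $1/X_e$, $1/R_e$, and $X_e/(R_e^2+X_e^2)$ over the branches of a line are $b_{ik}$, $g_{ik}$, and $\beta_{ik}$. For a load, $\sum_e1/R_e=\ell_i$.

Let $(\phi_e,\rho_e)=(\phi_i-\phi_k,\rho_i-\rho_k)$ for a line branch oriented from $i$ to $k$, and $(\phi_e,\rho_e)=(\phi_i,\rho_i)$ for a load branch. Write the deviation of the branch current as $P_e-jQ_e$, with real signals $P_e,Q_e$. Their Laplace transforms satisfy
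\begin{equation}\label{eq:branch}
\phi_e=X_eP_e-h_eQ_e,\qquad \rho_e=h_eP_e+X_eQ_e,
\end{equation}
which determines $P_e,Q_e$ uniquely when $\Re s\ge0$. Let $p_i,q_i$ be the net outflows of $P_e,Q_e$ from bus $i$ through the line branches. Define
\[
G_i(s)=\sum_e\frac{h_e}{h_e^2+X_e^2},\qquad B_i(s)=\sum_e\frac{X_e}{h_e^2+X_e^2},
\]
with the sums taken over the load branches at $i$, and let $G_i^0,B_i^0$ be the values at $s=0$. Linearizing the factor $V_i^H$ in \eqref{eq:model} adds $(G_i^0-jB_i^0)(\rho_i-j\phi_i)$ to $P_i-jQ_i$. The linearized equations are therefore
\begin{equation}\label{eq:char}
\begin{aligned}
s(1+T_is)\phi_i/m_i+p_i+(B_i-B_i^0)\phi_i+(G_i+G_i^0)\rho_i&=0,\\
(1+T_is)\rho_i/n_i+q_i-(G_i-G_i^0)\phi_i+(B_i+B_i^0)\rho_i&=0.
\end{aligned}
\end{equation}
Expanding the admittances to first order in $s$ would give the reduced model of \cite{nandanoori}. That step is not taken here.

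Let $K(s)$ be the $2N\times2N$ matrix of \eqref{eq:char}. With the voltages held fixed, the current dynamics are exponentially stable. By a Schur complement, the eigenvalues of the linearization in $\Re s\ge0$ are therefore exactly the zeros of $\det K(s)$ there, with multiplicities.

Finally, $G_i\mp jB_i=\sum_e(h_e\pm jX_e)^{-1}$. For $\Re s\ge0$ one has $|h_e\pm jX_e|\ge R_e$, and for real $s$ also $|h_e\pm jX_e|\ge X_e$. Consequently, for $\Re s\ge0$ and real $s'\ge0$,
\begin{equation}\label{eq:load}
|G_i(s)|\le\ell_i,\qquad |G_i^0-jB_i^0|\le\ell_i,\qquad
|G_i(s)-G_i(s')|,\ |B_i(s)-B_i(s')|\le\ell_i|s-s'|.
\end{equation}

\section{Main Result: Parametric Stability Conditions}\label{sec:main}
By conjugate symmetry, it suffices to consider $s=\sigma+j\omega$ with $\sigma,\omega\ge0$. Let $\|\phi\|_p^2=\phi^H\Lambda_p\phi$ and $\|\rho\|_q^2=\rho^H\Lambda_q\rho$.

\subsection{Multiplier Reformulation of Stability Conditions}
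\begin{lemma}\label{lem:branch}
For every real $\theta$, a solution of \eqref{eq:branch} satisfies
\begin{align}
\Re[\bar P_e\rho_e-\bar Q_e\phi_e]&=(R_e+\sigma X_e)(|P_e|^2+|Q_e|^2),\label{eq:passive}\\
\Re[e^{j\theta}\bar P_e\phi_e+e^{-j\theta}\bar Q_e\rho_e]&\ge X_e\big[\cos\theta\,(|P_e|^2+|Q_e|^2)-2\omega|P_e||Q_e|\big].\label{eq:rot}
\end{align}
If $X_e>0$ and $\omega<\cos\theta$, then for every real $\chi$,
\begin{equation}\label{eq:twoangle}
\Re[e^{j\chi}\bar P_e\phi_e+e^{-j\theta}\bar Q_e\rho_e]\ge-\frac{c\,|\phi_e|^2}{X_e},\qquad
c:=\frac{\cos\theta}{\cos^2\theta-\omega^2}\,\sin^2\frac{\chi-\theta}2 .
\end{equation}
\end{lemma}
\begin{proof}
Substitution of \eqref{eq:branch} gives \eqref{eq:passive}. On the left of \eqref{eq:rot}, the terms containing $h_e$ add up to
\[
\Re\big[-2jh_e\Im(e^{j\theta}\bar P_eQ_e)\big]=2\omega X_e\Im(e^{j\theta}\bar P_eQ_e),
\]
in which $R_e$ and $\sigma$ do not appear. This proves \eqref{eq:rot}. Minimizing over $|Q_e|$ shows that its right side is at least $X_e(\cos\theta-\omega^2/\cos\theta)|P_e|^2$. Replacing $e^{j\theta}$ by $e^{j\chi}$ in the first term on the left costs at most $2|\sin\frac{\chi-\theta}2||P_e||\phi_e|$. Minimizing over $|P_e|$ gives \eqref{eq:twoangle}.
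\end{proof}

Taking $\phi_e=0$ and $\rho_e=1$ in \eqref{eq:rot}, and summing over the branches of a load, shows that
\begin{equation}\label{eq:Bpos}
\Re\big[e^{j\theta}(B_i(s)+B_i^0)\big]\ge0\qquad\text{if }\omega<\cos\theta .
\end{equation}

Next, fix two numbers $T\ge5$ and $\eta\in[0,1/3]$. The number $\eta$ is the fraction of the inverter damping set aside for the loads. Put $\varepsilon=\eta^2/(5T)$, and require at every bus that
\begin{equation}\label{eq:bus}
T_i\le(1-\eta)T,\qquad m_i\max\{n_i,2m_i\}\,\ell_i^2\le\varepsilon .
\end{equation}
Without loads, one may take $\eta=0$. Note that $\varepsilon\le1/225$, and that \eqref{eq:bus} implies $m_iℓ_i\le\alpha:=\eta/(5\sqrt2)$.

\begin{lemma}\label{lem:master}
Assume \eqref{eq:bus}. Let $t=T\omega$, and let $\theta,\chi\in[0,\pi/2]$ with $\omega<\cos\theta$. Every solution of \eqref{eq:char} satisfies
\begin{equation}\label{eq:master}
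A\|\phi\|_p^2+D\|\rho\|_q^2-2\sqrt{2\varepsilon}\,\|\phi\|_p\|\rho\|_q\le c\,\phi^HL_b\phi,
\end{equation}
where
\[
A=\sigma(1-\alpha)\cos\chi+\omega\big(\sin\chi-(1-\eta)t\cos\chi-\alpha\big),\qquad
D=\cos\theta-(1-\eta)t\sin\theta .
\]
\end{lemma}
\begin{proof}
Multiply the two equations in \eqref{eq:char} by $e^{-j\chi}\bar\phi_i$ and $e^{j\theta}\bar\rho_i$, sum over $i$, and take real parts. By \eqref{eq:twoangle}, the lines contribute at least $-c\,\phi^HL_b\phi$. For the inverters,
\[
\Re[e^{-j\chi}s(1+T_is)]\ge\sigma\cos\chi+\omega(\sin\chi-T_i\omega\cos\chi),\qquad
\Re[e^{j\theta}(1+T_is)]\ge\cos\theta-T_i\omega\sin\theta,
\]
and $T_i\omega\le(1-\eta)t$. For the loads, \eqref{eq:Bpos} disposes of $B_i+B_i^0$. Since $B_i(\sigma)$ is real, \eqref{eq:load} gives
\[
\Re[e^{-j\chi}(B_i(s)-B_i^0)]\ge-\ell_i(\omega+\sigma\cos\chi).
\]
Lastly, $|G_i+G_i^0|+|G_i-G_i^0|\le2(|G_i|^2+|G_i^0|^2)^{1/2}\le2\sqrt2\,\ell_i$, and $\sum_i\ell_i|\phi_i||\rho_i|\le\sqrt\varepsilon\,\|\phi\|_p\|\rho\|_q$.
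\end{proof}

\subsection{Distributed Conditions}
The frequency-droop constant is
\[
\kappa(T):=\min_{1<y\le3}F_T(y),\qquad F_T(y):=\frac{y(y+1)}{y-1}\Big(1-\frac{y+1}{T^2}\Big).
\]
Since $y(y+1)/(y-1)$ has the minimum value $3+2\sqrt2$, attained at $y=1+\sqrt2$,
\begin{equation}\label{eq:kappa}
(3+2\sqrt2)\Big(1-\frac4{T^2}\Big)\le\kappa(T)\le(3+2\sqrt2)\Big(1-\frac{2+\sqrt2}{T^2}\Big).
\end{equation}
For the voltage droop, define
\[
\zeta_i:=\frac{n_i+2m_i}{T_i(1-2/T)},\qquad \gamma_i:=\frac2{\zeta_i}-5\ell_i .
\]
Following the pairwise splitting of \cite{vorobev2017,nandanoori}, each bus assigns shares $w_{ik}>0$ to its lines, with $\sum_kw_{ik}\le1$. One choice is $w_{ik}=1/N_i$, where $N_i$ is the number of neighbors of bus $i$. Let $\lambda_2>0$ be the second smallest eigenvalue of $\Lambda_p^{-1}L_\beta$.

\begin{theorem}\label{thm:main}
Let $T\ge5$, $0\le\eta\le1/3$, and $\varepsilon=\eta^2/(5T)$. Suppose that $\lambda_2\ge3\varepsilon$, and that \eqref{eq:bus} and $\gamma_i>0$ hold at every bus. The microgrid \eqref{eq:model} is small-signal stable at the flat operating point if, for every pair of neighboring buses $(i,k)$,
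\begin{align}
b_{ik}\Big(\frac{m_i}{w_{ik}}+\frac{m_k}{w_{ki}}\Big)&<\frac{(1-\eta)\,\kappa(T)}{T},\label{eq:P}\\
g_{ik}\Big(\frac1{w_{ik}\gamma_i}+\frac1{w_{ki}\gamma_k}\Big)&<1.\label{eq:Q}
\end{align}
\end{theorem}

\begin{proof}
Let $\bar\mu$ be the right side of \eqref{eq:P}. Apply $|x_i-x_k|^2\le(a^{-1}+b^{-1})(a|x_i|^2+b|x_k|^2)$ on every line, first with $(a,b)=(w_{ik}/m_i,w_{ki}/m_k)$ and then with $(a,b)=(w_{ik}\gamma_i,w_{ki}\gamma_k)$. Summation gives
\begin{equation}\label{eq:matrix}
L_b\prec\bar\mu\Lambda_p,\qquad L_g\prec\diag(\gamma_i).
\end{equation}
Put $t=T\omega$ and $z=\sqrt{1+t^2}$. The quadrant $\sigma,\omega\ge0$ is covered by four regions. In the first three, \eqref{eq:char} is shown to force $\phi=\rho=0$. The fourth contains the origin.

\emph{1) High frequencies: $z\ge T-2$.}
Here $\omega^2\ge(1-1/T)(1-3/T)>1/4$ and $|1+T_is|\ge(T_i/T)z\ge T_i(1-2/T)$. Hence the moduli of the two entries of
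\[
Z_i=\diag\Big(\frac{m_i}{s(1+T_is)},\ \frac{n_i}{1+T_is}\Big)
\]
add up to at most $\zeta_i$. Let $x_i=(\phi_i,\rho_i)^\top$, and let $J_i=(\hat p_i,\hat q_i)^\top$ be the net outflow of $(P_e,Q_e)$ through all branches at $i$, including the load branches. Then \eqref{eq:char} reads
\[
x_i=-Z_i(J_i+C_ix_i),\qquad C_i=\begin{bmatrix}-B_i^0&G_i^0\\ G_i^0&B_i^0\end{bmatrix},\qquad\|C_i\|\le\ell_i .
\]
Since $\gamma_i>0$, one has $\zeta_i\ell_i<2/5$, so $|x_i|\le\zeta_i|J_i|/(1-\zeta_i\ell_i)$. Therefore
\[
\Re[\bar{\hat p}_i\rho_i-\bar{\hat q}_i\phi_i]\le\frac{\zeta_i}2|J_i|^2+\zeta_i\ell_i|x_i||J_i|
\le\frac{\zeta_i(1+\zeta_i\ell_i)}{2(1-\zeta_i\ell_i)}|J_i|^2
\le\frac{\zeta_i|J_i|^2}{2(1-2\zeta_i\ell_i)}=\frac{|J_i|^2}{\gamma_i+\ell_i}.
\]
Let $W=\sum_eR_e(|P_e|^2+|Q_e|^2)$, summed over all branches. By \eqref{eq:passive}, $W\le\sum_i|J_i|^2/(\gamma_i+\ell_i)$. On the other hand, the bus-branch incidence matrix $E$ satisfies
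\[
E\diag(1/R_e)E^\top=L_g+\diag(\ell_i)\prec\diag(\gamma_i+\ell_i).
\]
Thus $\diag(\gamma_i+\ell_i)^{-1/2}E\diag(R_e)^{-1/2}$ has norm less than one, and $\sum_i|J_i|^2/(\gamma_i+\ell_i)<W$ unless $W=0$. It follows that $W=0$, so all $J_i$ and $x_i$ vanish.

\emph{2) Intermediate frequencies: $t\ge1$ and $z\le T-2$.}
Let $\psi=\arctan t$ and $\theta=\pi/2-\psi$. Then $\cos\theta=t/z>\omega$ and
\[
c=\frac{z}{t(1-z^2/T^2)}\,\sin^2\frac{\chi-\theta}2 .
\]
The angle $\chi\in[\pi/4,\pi/2]$ can be chosen so that
\begin{equation}\label{eq:choice}
c>0,\qquad t(\sin\chi-t\cos\chi)/c\ge\kappa(T).
\end{equation}
There are three cases.
\begin{itemize}
\item If $1<t^2\le3$, take $\chi=3\psi-\pi/2$. Then $\sin\frac{\chi-\theta}2=\sin(\chi-\psi)=(t^2-1)/(t^2+1)$ and $\sin\chi-t\cos\chi=z\sin(\chi-\psi)$. The ratio in \eqref{eq:choice} equals $F_T(t^2)$.
\item If $2\le z\le T-2$, take $\chi=\pi/2$. Then $\sin^2\frac{\chi-\theta}2=(z-1)/(2z)$, and the ratio equals $2(z+1)(1-z^2/T^2)$. This is concave in $z$, with endpoint values $F_T(3)$ and $8(1-1/T)^2=F_T(3)+2(1-4/T)^2$.
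\item If $t=1$, take $\chi$ slightly larger than $\pi/4$. The ratio tends to infinity as $\chi\downarrow\pi/4$.
\end{itemize}
With this choice,
\[
A\ge(1-\eta)\omega(\sin\chi-t\cos\chi)+\omega(\eta\sin\chi-\alpha)\ge c\bar\mu+\frac{4\eta}{5\sqrt2\,T},\qquad
D=\eta\cos\theta\ge\frac\eta{\sqrt2}.
\]
So $A-c\bar\mu$ and $D$ are nonnegative, with product at least $2\varepsilon$, and \eqref{eq:master} gives $\bar\mu\|\phi\|_p^2\le\phi^HL_b\phi$. By \eqref{eq:matrix}, $\phi=0$. A second use of \eqref{eq:master}, with $\theta=\chi=0$, gives $\rho=0$.

\emph{3) Low frequencies: $t<1$ and $x:=T(\sigma+\omega)>5\eta^2/4$.}
Take $\theta=\chi=\pi/4$, so that $c=0$, and put $u=1-(1-\eta)t\in(\eta,1]$. Then $D=u/\sqrt2$ and $A\ge4(\sigma+\omega)u/(5\sqrt2)>0$. The left side of \eqref{eq:master} is positive definite if $AD>2\varepsilon$, for which $\sqrt x\,u>\eta$ suffices.

This inequality is clear for $x\ge1$. For $x<1$, use $t\le x$ to obtain $\sqrt x\,u\ge\sqrt x\,(1-(1-\eta)x)$. The last function is strictly concave and equals $\eta$ at $x=1$. Since $\eta^2(1-\eta)\le2/27$, its value at $x=5\eta^2/4$ is at least $\frac{\sqrt5}2\cdot\frac{49}{54}\,\eta\ge\eta$. It therefore exceeds $\eta$ between these two points. Hence $\phi=\rho=0$.

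\emph{4) Near the origin: $T(\sigma+\omega)\le5\eta^2/4$.}
Here $|s|\le25\varepsilon/4\le1/36$. For $s\ne0$, write $\phi=\tilde\phi+(\xi/s)\mathbf1$ with $\sum_i\tilde\phi_i/m_i=0$, and let $f=s\tilde\phi+\xi\mathbf1$. The line flows depend only on $\tilde\phi$ and $\rho$. Equations \eqref{eq:char} become
\begin{equation}\label{eq:origin}
\frac{f_i+\hat f_i}{m_i}+p_i=0,\qquad
\frac{1+T_is}{n_i}\rho_i+q_i+(B_i+B_i^0)\rho_i=\frac{G_i-G_i^0}s\,f_i,
\end{equation}
where
\[
\hat f_i=\Big(T_is+m_i\frac{B_i-B_i^0}s\Big)f_i+m_i(G_i+G_i^0)\rho_i .
\]
This is a square system in $(\xi,\tilde\phi,\rho)$, analytic at $s=0$, whose determinant is a nonzero constant multiple of $\det K(s)/s$. It remains to show that it has only the zero solution throughout the region, including at $s=0$. This also proves that the zero eigenvalue is simple.

By \eqref{eq:load}, the coefficient of $f_i$ in $\hat f_i$ has modulus at most $\frac54\eta^2(1-\eta)+\alpha\le\frac5{54}+\frac1{15\sqrt2}<\frac17$. Thus $\|\hat f\|_p\le\frac17\|f\|_p+2\sqrt\varepsilon\|\rho\|_q$. Summing the first equation in \eqref{eq:origin} and using $\sum_ip_i=0$ gives $\|\xi\mathbf1\|_p\le\|\hat f\|_p$. Hence $\|f\|_p\le|s|\|\tilde\phi\|_p+\|\hat f\|_p$, and
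\begin{equation}\label{eq:f}
\|\hat f\|_p\le\tfrac16|s|\|\tilde\phi\|_p+\tfrac73\sqrt\varepsilon\|\rho\|_q,\qquad
\|f\|_p\le\tfrac76|s|\|\tilde\phi\|_p+\tfrac73\sqrt\varepsilon\|\rho\|_q .
\end{equation}
Next, \eqref{eq:branch} gives $|\phi_e|^2\le(1+|s|)^2(R_e^2+X_e^2)(|P_e|^2+|Q_e|^2)$. Together with \eqref{eq:rot} at $\theta=0$, this yields
\[
\Re[\tilde\phi^Hp+\rho^Hq]\ge\frac{1-|s|}{(1+|s|)^2}\,\tilde\phi^HL_\beta\tilde\phi\ge0.9\,\lambda_2\|\tilde\phi\|_p^2 .
\]
Multiply the equations in \eqref{eq:origin} by the conjugates of $\tilde\phi_i$ and $\rho_i$, sum, and take real parts. Using $\Re[\tilde\phi^H\Lambda_pf]=\sigma\|\tilde\phi\|_p^2\ge0$, together with \eqref{eq:load}, \eqref{eq:Bpos}, and \eqref{eq:f}, one obtains
\begin{align*}
0.9\lambda_2\|\tilde\phi\|_p^2+\|\rho\|_q^2&\le\|\tilde\phi\|_p\|\hat f\|_p+\sqrt\varepsilon\,\|\rho\|_q\|f\|_p\\
&\le1.05\,\varepsilon\|\tilde\phi\|_p^2+2.4\sqrt\varepsilon\,\|\tilde\phi\|_p\|\rho\|_q+0.02\|\rho\|_q^2\\
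&\le2.55\,\varepsilon\|\tilde\phi\|_p^2+0.98\|\rho\|_q^2 .
\end{align*}
Since $2.55\,\varepsilon\le0.85\lambda_2$ and $\lambda_2>0$, it follows that $\tilde\phi=\rho=0$. Then \eqref{eq:f} gives $f=0$, and so $\xi=0$.
\end{proof}

The only network-wide requirement is $\lambda_2\ge3\varepsilon$, and it is automatic when $\eta=0$. With loads, it can be certified between neighbors by the usual Collatz--Wielandt test. Suppose that numbers $a_1=0$ and $a_i>0$ $(i\ne1)$ satisfy
\[
m_i\sum_k\beta_{ik}(a_i-a_k)\ge3\varepsilon a_i\qquad(i\ne1).
\]
Delete the first row and column of $\Lambda_p^{-1}L_\beta$. The smallest eigenvalue of the remaining matrix has a nonnegative left eigenvector. Pairing it with these inequalities shows that the eigenvalue is at least $3\varepsilon$. By interlacing, so is $\lambda_2$.

Without loads and with a common filter $T_i=T\ge5$, the conditions take a particularly short form. For $w_{ik}=1/N_i$, let $\mu_{ik}=b_{ik}(N_im_i+N_km_k)$ and $\nu_{ik}=b_{ik}(N_in_i+N_kn_k)$. Then Theorem~\ref{thm:main} requires only
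\begin{equation}\label{eq:short}
T\mu_{ik}<\kappa(T),\qquad \nu_{ik}+2\mu_{ik}<2(T-2)\,b_{ik}/g_{ik}.
\end{equation}
For a balanced line, $b_{ik}/g_{ik}$ is its $R/X$ ratio.

\subsection{Optimality of the Constants}
Consider two identical, unloaded inverters with filter constant $T$, joined by a balanced line with $R/X=r$. Put $\mu=2m_1b_{12}$ and $\nu=2n_1b_{12}$. The antisymmetric solutions of \eqref{eq:char} correspond to the roots of the known two-bus polynomial (cf.\ \cite{gorbunov})
\[
\Delta(s;\mu,\nu,r)=\big(s(1+Ts)+\mu\big)(1+Ts+\nu)+s(1+Ts)^2(s+r)^2 .
\]

\begin{theorem}\label{thm:sharp}
Let $T\ge5$. Suppose that, in \eqref{eq:short}, either $\kappa(T)$ is replaced by any larger number, or $T-2$ is replaced by any number larger than $T+1/T$. Then some balanced, unloaded two-bus system satisfies the modified conditions and has an eigenvalue with positive real part.
\end{theorem}
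\begin{proof}
Let $y\in(1,3]$ minimize $F_T$. Choose $r$ by $rT=(T^2-2y)/(y-1)$, so that $rT\ge9.5$, and let $\nu=rT-1$. With $x=Ts$,
\[
T^3\Delta=(x+rT)\big[x^4+(rT+2)x^3+(T^2+2rT+1)x^2+(T^2+rT)x+T^3\mu\big].
\]
Since $(T^2+rT)/(rT+2)=y$, the Routh criterion gives two roots in the open right half-plane whenever
\[
T^3\mu>y(T^2+2rT+1-y)=T^2F_T(y),
\]
that is, whenever $T\mu>\kappa(T)$. The second condition in \eqref{eq:short} reads $2\mu-1<rT(1-4/T)$. It holds for $T\mu<6$, because its left side is then below $1.4$ and its right side is at least $1.9$. As $\kappa(T)<6$, the first claim follows.

For $\mu=0$, $\Delta$ has the cubic factor $(1+Ts)(1+(s+r)^2)+\nu$. By the Routh criterion, this factor has roots in the open right half-plane if
\begin{equation}\label{eq:cubic}
\nu>2r\big(T+(1+rT)^2/T\big).
\end{equation}
These roots persist for small $\mu>0$. Taking $r$ sufficiently small proves the second claim.
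\end{proof}

\subsection{Reduction to Two-Bus Systems}
The first example in the preceding proof has a large voltage droop. When the voltage droop is restricted further, a larger frequency droop can be certified. The next proof compresses the network to two Rayleigh quotients, in the spirit of the quadratic numerical range \cite{tretter}.

\begin{theorem}\label{thm:twobus}
Consider an unloaded microgrid \eqref{eq:model} with a common filter constant $T>0$. Suppose that $L_b\preceq\mu\Lambda_p$, $L_b\preceq\nu\Lambda_q$, and $R_{ik}\succeq r_0X_{ik}$ on every line. It is small-signal stable at the flat operating point in each of the following cases.
\begin{enumerate}
\item[(a)] For some $\Omega\in(0,1)$, one has $\nu+\mu/\Omega<2r_0\sqrt{1+T^2\Omega^2}$, and $\Delta(j\omega;\mu',\nu',r)\ne0$ for all $\omega\in(0,\Omega)$, $\mu'\in[0,\mu]$, $\nu'\in[0,\nu]$, and $r>0$.
\item[(b)] $T=10$, $r_0=0.4$, $\mu=0.825$, and $\nu=2.75$.
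\end{enumerate}
\end{theorem}
\begin{proof}
In case (b), let $\Omega=0.55$. The first inequality in (a) then holds, since $4.25<0.8\sqrt{31.25}$.

Scale all droop gains by a common factor in $(0,1]$. For a small factor, Theorem~\ref{thm:main} applies with $\eta=0$ and filter bound $\max\{T,5\}$. Part 4 of its proof does not use \eqref{eq:P} or \eqref{eq:Q}, so zero is a simple eigenvalue for every factor. If the original network is not stable, continuity therefore gives a scaled network with a nonzero solution of \eqref{eq:char} at some $s=j\omega$, $\omega>0$. For that network,
\begin{equation}\label{eq:unloaded}
\phi_i=-\frac{m_ip_i}{s(1+Ts)},\qquad\rho_i=-\frac{n_iq_i}{1+Ts}.
\end{equation}
Let $\mathsf P=(\sum_eX_e|P_e|^2)^{1/2}$ and $\mathsf Q=(\sum_eX_e|Q_e|^2)^{1/2}$. By \eqref{eq:branch} and \eqref{eq:unloaded}, if either vanished then the whole solution would vanish. The bounds on $L_b$ give
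\[
\mu':=\sum_im_i|p_i|^2/\mathsf P^2\in[0,\mu],\qquad\nu':=\sum_in_i|q_i|^2/\mathsf Q^2\in[0,\nu],
\]
and likewise $\sum_im_i|q_i|^2\le\mu\mathsf Q^2$ and $\sum_in_i|p_i|^2\le\nu\mathsf P^2$. Summing \eqref{eq:passive} and applying the Cauchy--Schwarz inequality gives
\[
r_0(\mathsf P^2+\mathsf Q^2)\le\frac{\nu+\mu/\omega}{\sqrt{1+T^2\omega^2}}\,\mathsf P\mathsf Q,
\]
so $\omega<\Omega$. Summing \eqref{eq:rot} gives, for every real $\theta$,
\begin{equation}\label{eq:ad}
\Re[e^{j\theta}a]\,\mathsf P^2+\Re[e^{-j\theta}d]\,\mathsf Q^2\le2\omega\mathsf P\mathsf Q,\qquad
a=1+\frac{\mu'}{s(1+Ts)},\quad d=1+\frac{\nu'}{1+Ts}.
\end{equation}

(a) Each of $a,d$ either equals $1$ or has negative imaginary part. Taking $\theta=(\arg d-\arg a)/2$ in \eqref{eq:ad} gives $\Re[\sqrt a\sqrt d]\le\omega$, with principal square roots. As $(\mu',\nu')$ is scaled down to zero, $\sqrt a\sqrt d$ moves continuously to $1>\omega$. At some intermediate point, $\sqrt a\sqrt d=\omega-jr$. There $a$ and $d$ are not both $1$, so $r>0$. Thus $ad+(s+r)^2=0$, which means that $\Delta=0$ at this point, a contradiction.

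(b) Let $y=100\,\omega^2<30.25$ and $\theta=\arctan(u/\sqrt y)$, with $u\ge1$. Then $\Re[e^{j\theta}a]\ge H_1\cos\theta$ and $\Re[e^{-j\theta}d]\ge H_2\cos\theta$, where
\[
H_1=1-\frac{8.25\max\{y-u,0\}}{y(y+1)},\qquad H_2=1-\frac{2.75\,(u-1)}{y+1}.
\]
So \eqref{eq:ad} is impossible if $H_1,H_2>0$ and $H_1H_2>(y+u^2)/100$. The function $(y-u)/(y^2+y)$ increases for $0<y\le2u$, which gives the following bounds for $y\le2.5$:
\[
\begin{array}{c|c|c|c|c}
y&u&H_1\ge&H_2\ge&(y+u^2)/100\le\\\hline
(0,1]&1&1&1&0.02\\
{[1,2]}&1.5&0.31&0.31&0.043\\
{[2,2.5]}&1.8&0.34&0.26&0.058
\end{array}
\]
For $2.5\le y\le30.25$, take $u=2.1$, so that $H_2>0$. With $x=y-4$,
\[
y(y+1)^2\Big(H_1H_2-\frac{y+u^2}{100}\Big)=0.131875-0.66025x+0.8976x^2+0.7759x^3-0.01x^4 .
\]
For $0\le x\le26.25$, the first three terms form a positive quadratic (its discriminant is negative), and the last two have a nonnegative sum. For $-1.5\le x\le0$, the last three terms add up to at least $-0.29x^2\ge-0.44|x|$. The polynomial is thus positive on both intervals, which contradicts \eqref{eq:ad}.
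\end{proof}

The hypothesis on $\nu$ in (b) follows from that on $\mu$ when all $m_i/n_i\ge0.3$. Together with $T=10$ and $r_0=0.4$, these are the parameters used in \cite{gorbunov}, where a two-bus system is found numerically to lose stability at $\mu=0.826$. Part (b) thus establishes that threshold, to within $0.001$, for the nonuniform and unbalanced networks of Section~\ref{sec:model} without loads. No upper bound on $R/X$ or on $m_i/n_i$ is needed.

\section{Numerical Results}\label{sec:results}
The values in this section are evaluations of closed-form expressions. In the notation of \cite{nandanoori}, with normalized time and $\hat G=G+G'/(2T)$, the third, fifth, and sixth conditions of \cite[Theorem~1]{nandanoori} are
\begin{equation}\label{eq:old}
\begin{gathered}
[\Lambda_p]_{ik}\succeq[2B'+G'/2+TG+T\tilde G]_{ik},\qquad S:=[\Lambda_q-B'/T]_{ik}\succ0,\\
2[B]_{ik}-[\tilde G]_{ik}\succeq[\hat G]_{ik}S^{-1}[\hat G]_{ik}.
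\end{gathered}
\end{equation}
The fifth is printed there with $B$ in place of $B'$; the version required by its proof is used here. For a Laplacian, $[\cdot]_{ik}$ is the line weight times $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. For a diagonal matrix, it is the diagonal matrix of the two bus entries divided by $N_i$ and $N_k$. Also, $\tilde G=\diag(2G_i^0)$. A balanced line with $b_{ik}=b$ and ratio $r$ has the weights
\[
B=\frac b{1+r^2},\quad G=\frac{br}{1+r^2},\quad B'=\frac{2br}{(1+r^2)^2},\quad G'=\frac{b(r^2-1)}{(1+r^2)^2}.
\]

\subsection{Effect of Loads}
Test the last inequality in \eqref{eq:old} on the vector $(1,1)^\top$. The right side is nonnegative, while the left side equals $-2G_i^0/N_i-2G_k^0/N_k$. Hence \eqref{eq:old} fails, for all gains, as soon as one load draws real power.

In contrast, consider a chain of ten inverters with $m_i=0.01$, $n_i=0.05$, and $4\le T_i\le12$. Allow any unbalanced loads with $\ell_i\le1$, and any unbalanced lines with $5\le b_{ik}\le7.5$ and $\frac13X_{ik}\preceq R_{ik}\preceq\frac32X_{ik}$. Take $T=15$, $\varepsilon=0.0005$, and $w_{ik}=1/2$. Then $\eta<0.194$, and \eqref{eq:bus} holds. The left side of \eqref{eq:P} is at most $0.300$, and its right side exceeds $0.307$ by \eqref{eq:kappa}. Since $\gamma_i>94$ and $g_{ik}\le22.5$, \eqref{eq:Q} holds. Finally, $\beta_{ik}\ge20/13$, so
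\[
\lambda_2\ge0.01\cdot\tfrac{20}{13}\cdot2\big(1-\cos\tfrac\pi{10}\big)>0.0015=3\varepsilon .
\]
Theorem~\ref{thm:main} therefore certifies this entire family.

\subsection{Effect of the $R/X$ Ratio}
For balanced, unloaded networks with a common filter, \eqref{eq:old} and a Schur complement give
\[
\mu_{ik}\le\frac b{2B'+G'/2+TG},\qquad
\nu_{ik}\le\frac b{B'/T+\hat G^2/(2B)}\le\frac{2(1+r^2)}{r^2},
\]
whenever the first denominator is positive. The last step uses $B'+GG'/(2B)\ge0$.

Let $T\ge10$ and $0.6\le r\le5$ on every line. Then $2B'+G'/2>0$, so $T\mu_{ik}\le(1+r^2)/r\le5.2<\kappa(T)$. Also, $(\nu_{ik}+2\mu_{ik})/r<13.4<2(T-2)$. In this range, every network certified by \cite{nandanoori} satisfies \eqref{eq:short}. For example, at $r=1$ and $T=12$, the earlier conditions require $\mu_{ik}\le0.143$ and $\nu_{ik}\le3.43$. Conditions \eqref{eq:short} allow $\mu_{ik}=0.47$ and $\nu_{ik}=19$ simultaneously.

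No such inclusion can hold for all $r$. Take the two-bus system with $T=10$, $r=1/4$, $\nu=10$, and small $\mu$. Here $\hat G\approx0.194\,b$ lies between $0$ and $B$, which gives the first and fourth conditions of \cite{nandanoori}. The second and third hold for small $\mu$, and the last two hold for $\nu\le15.5$. Nevertheless, \eqref{eq:cubic} shows that the untruncated model is unstable, since $\nu>5.6125$. This system is correctly rejected by \eqref{eq:short}.

\section{Conclusion}\label{sec:conclusion}
Two scalar inequalities per line, supplemented by a load bound and a connectivity condition, certify small-signal stability of the untruncated unbalanced microgrid model at its flat operating point. Without loads, the frequency-droop constant cannot be increased. Unloaded networks with a common filter and sufficient line resistance can also be certified through two-bus systems. The constants associated with the loads are not claimed to be optimal. Operating points with line flows, buses without inverters, shunt capacitors, and inner control loops are not covered, and remain for future work.

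\end{document}
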